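\documentclass[a4paper,10pt,twocolumn]{article}

\usepackage[utf8]{inputenc}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand*{\m}{\mathbf{m}}
\newcommand*{\mf}{\mathbf{m}_{XY}}
\newcommand*{\Mot}{M_{\mathrm{ot}}}
\newcommand*{\Mm}{M^{\mathbf{m}}_{\mathrm{ot},XY}}

\begin{document}

\title{A Short Proof of Free Lunch under the Universal Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Everitt, Lattimore and Hutter showed that the universal distribution admits a
free lunch for optimisation on every large enough search space, even when
performance is the time taken to find a maximum. We derive this from one
observation: moving a point from the end of a search to its start never costs
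more than one probe, and on one simple function it saves all probes but one.
The proof needs neither a No Free Lunch theorem nor incompressibility, and it
gives a performance gap linear in the size of the search space.
\end{abstract}

\section{Introduction}

A black-box optimiser looks for a maximum of an unknown function
$f\colon X\to Y$ between finite sets by probing one point at a time. Whether
the choice of optimiser matters depends on how $f$ is distributed. For uniform
$f$ it does not, by the No Free Lunch (NFL) theorem of Wolpert and Macready
\cite{WM97}. Igel and Toussaint \cite{IT04} showed that NFL holds exactly for
the distributions that are invariant under permutations of $X$.

The universal distribution $\m$ instead favours functions with short programs.
Streeter \cite{Str03} proved that it admits a free lunch under certain
technical conditions. Everitt, Lattimore and Hutter
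\cite[Theorem~15]{ELH14} required only that $|X|$ exceed a constant. They
count programs to find a complex permutation of a simple function, and then
invoke the theorem of Igel and Toussaint. They also give the stronger result
that there is a free lunch for one specific performance measure, optimisation
time \cite[Theorem~16]{ELH14}. This takes a separate and longer argument, with
incompressible points, a complexity bound for functions maximised at such
points, estimates of conditional probabilities, and two adaptive optimisers.
We know of no simpler earlier proof of either result.

We prove both results at once in a few lines (Section~\ref{sec:ufl}), and then
comment on the size of the free lunch obtained (Section~\ref{sec:size}). The
ingredients are familiar. The simple function, a needle at the first point of
$X$, comes from \cite{ELH14}; a constant function plays a similar part for
supervised learning in \cite{LH11}. Bounding an $\m$-expectation by one simple
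term is how Li and Vit\'anyi relate average-case to worst-case complexity
\cite[Section~4.4]{LV08}, and \cite[Theorem~18]{ELH14} uses that device to
\emph{limit} the free lunch. Moving an item to the front is standard in list
searching \cite{ST85}. Our contribution is to apply the one-term bound to the
\emph{difference} between two search orders, chosen so that this difference is
never below $-1$. No function then has to be shown to be complex.

\section{Preliminaries}

The setting is that of \cite{ELH14}. A \emph{problem context} consists of a
search space $X$ and a range $Y$, two finite sets of binary strings that each
contain $0$ and $1$. Throughout, $n=|X|$ and $x_1,\dots,x_n$ are the points of
$X$ in order. Sets are encoded as increasing lists, and a function
$f\colon X\to Y$ as the list $f(x_1),\dots,f(x_n)$.

An \emph{optimiser} chooses the next point to probe among those not yet
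visited, given the context and its earlier observations. It is
\emph{non-adaptive} if it ignores the observed values. The $n$ values that an
optimiser $a$ sees on $f$, in the order seen, form the \emph{result vector}
$T^y(a,f)$.

A \emph{performance measure} $M$ gives each result vector $R$ a score
$M_{XY}(R)\in[0,\infty)$. The performance of $a$ under a distribution $P$ on
$Y^X$ is
\[
M^P_{XY}(a):=\sum_{f\in Y^X}P(f)\,M_{XY}(T^y(a,f)).
\]

\begin{definition}[Free lunch]
A distribution $P$ admits a \emph{free lunch under $M$} if
$M^P_{XY}(a)\neq M^P_{XY}(b)$ for some optimisers $a$ and $b$. It admits a
\emph{free lunch} if it does so under some $M$.
\end{definition}

\section{The universal distribution}

Fix a universal prefix machine, called the \emph{reference machine}
\cite{LV08}. Write $K(f|X,Y)$ for the length of its shortest program that
outputs $f$ when given $X,Y$.

\begin{definition}[Universal distribution]
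For $f\in Y^X$, let
\[
\mf(f):=\frac{2^{-K(f|X,Y)}}{\sum_{h\in Y^X}2^{-K(h|X,Y)}}.
\]
\end{definition}

The denominator is at most $1$: no halting program is a prefix of another, so
its terms are the probabilities of disjoint events for a sequence of fair coin
flips. Hence
\begin{equation}\label{eq:m}
\mf(f)\geq 2^{-K(f|X,Y)}.
\end{equation}

\section{Performance measure}

\begin{definition}[Optimisation time]
The measure $\Mot$ scores a result vector by the position of its first
maximum. We write $t(a,f)$ for the score of $T^y(a,f)$, that is, the number of
probes $a$ takes to reach a maximum of $f$.
\end{definition}

A maximum can mean a point with value $\max f$, as in the appendix of
\cite{ELH14}, or a point with value $\max Y$, as in Definition~13 of that
paper. In the second reading a function may have no maximum, and we then let
$t(a,f)$ be any fixed finite score, such as $n+1$. Everything below holds in
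both readings.

\section{Universal Free Lunch}\label{sec:ufl}

Let $a$ and $b$ be the non-adaptive optimisers with the search orders
\begin{align*}
a&\colon\quad x_1,\,x_2,\,\dots,\,x_n,\\
b&\colon\quad x_2,\,\dots,\,x_n,\,x_1.
\end{align*}
The following theorem contains Theorems~15 and~16 of \cite{ELH14}.

\begin{theorem}[Universal free lunch]\label{th:main}
There is a constant $c$, depending only on the reference machine, such that in
every problem context
\[
\Mm(b)-\Mm(a)\geq 2^{-c}|X|-1.
\]
In particular, whenever $|X|>2^c$, the distribution $\mf$ admits a free lunch,
and it does so under $\Mot$.
\end{theorem}

\begin{proof}
Let $g$ equal $\max Y$ at $x_1$ and $\min Y$ elsewhere. One fixed program
outputs $g$ when given any $X,Y$. Let $c$ be its length, so that
$\mf(g)\geq 2^{-c}$ by \eqref{eq:m}.

The optimiser $a$ reaches every point at most one step later than $b$ does.
Therefore
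\[
D(f):=t(b,f)-t(a,f)+1\geq 0
\]
for every $f$. (If $f$ has no maximum, then $D(f)=1$.) The only maximum of $g$
is $x_1$, which $a$ probes first and $b$ probes last, so $D(g)=n$. Keeping
just this term of the expectation gives
\begin{align*}
\Mm(b)-\Mm(a)+1&=\sum_{f}\mf(f)D(f)\\
&\geq 2^{-c}n.\qedhere
\end{align*}
\end{proof}

Note that the threshold $2^c$ does not involve $Y$. This uniformity is part of
the statement of \cite[Theorem~16]{ELH14}, although the final estimate in the
proof given there contains a power of $|Y|$ and is applied with $Y$ fixed.

\section{Size of the Free Lunch}\label{sec:size}

The proof of the main result is complete. This section compares the gain with
random search and shows how far the bound could be improved.

\subsection{Random search}

\emph{Random search} probes $X$ in a uniformly random order, and its
performance is averaged over that order.

\begin{proposition}
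Under $\mf$, probing $x_1$ first and the other points in uniformly random
order takes at least $2^{-c}(n+1)/2-1$ fewer probes in expectation than random
search.
\end{proposition}

\begin{proof}
Take an order with $x_1$ in position $j$, and move $x_1$ to the front. For
this pair of orders $D\geq0$ as before, and $D(g)=j$, so the expected saving
is at least $2^{-c}j-1$. For a uniformly random order, $j$ has mean $(n+1)/2$
and the other points remain in uniformly random order.
\end{proof}

\subsection{Upper bounds}

Two optimisation times on the same function differ by at most $n-1$, so the
linear growth in Theorem~\ref{th:main} is the best possible.

The proof gives a free lunch under $\Mot$ for any distribution $P$ with
$P(g)>1/n$, and the value $1/n$ cannot be lowered. To see this, let $g_x$
equal $\max Y$ at $x$ and $\min Y$ elsewhere. An optimiser that probes
$z_1,\dots,z_n$ on the constant function $\min Y$ takes exactly $i$ probes on
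$g_{z_i}$. Under the uniform distribution on the $n$ functions $g_x$, every
optimiser therefore has the well-known expected time $(n+1)/2$.

As shown in \cite[Theorem~22]{ELH14}, the same functions limit the gain under
$\m$ to a constant factor. Given the context, $x$ is specified by an index of
$\lceil\log_2 n\rceil$ bits, so $\mf(g_x)\geq 2^{-c'}/n$ for a constant $c'$.
Hence every optimiser needs at least $2^{-c'}(n+1)/2$ probes in expectation.

\section{Conclusion}

The universal free lunch follows from the fact that one needle function keeps
a constant probability as the search space grows. Two fixed search orders
suffice to exhibit it, and their expected optimisation times differ by
$\Theta(|X|)$. The constant $2^{-c}$ depends on the reference machine and may
be tiny, so the bound says little about search spaces of modest size.

\end{document}
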